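# Making the Fitted Propensity Score Exact: Semi-supervised Analysis with Arbitrary Outcomes and High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most semi-supervised methods assume that labels are assigned by a known random mechanism. When labels are only missing at random, the propensity score (PS) must be estimated, and its error is usually corrected one estimator at a time. We show that, under a logistic PS model, the error can be removed from the data themselves. A randomized pass that never reads an outcome sets aside a vanishing fraction of the units and labels. What remains is within total variation distance $n^{-a}$, for any fixed $a$, of an i.i.d. sample from the same population whose PS is a known function. Here $n$ is the expected number of labels, and the $p$ sub-Gaussian features have an unknown distribution with $p\log^2 n=o(n)$. No sparsity, outcome model or lower bound on the labeled fraction is needed. Every guarantee proved under a known PS therefore carries over. The dimension condition is sharp up to the logarithmic factor, even for a PS with one nonzero slope.

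## 1 Introduction

Semi-supervised learning combines a labeled sample with a sample, often much larger, in which only the covariates are recorded. Its inference theory is well developed when labels are missing completely at random (MCAR) (Chakrabortty and Cai, 2018; Zhang, Brown and Cai, 2019; Zhang and Bradic, 2022; Angelopoulos et al., 2023). More generally, a known propensity score (PS) permits valid inference however complicated the outcome regression (OR) may be (Robins and Ritov, 1997).

Tian, Wu and Tan (2024) emphasize that labeling usually depends on the covariates in an unknown way, so that labels are only missing at random (MAR). For regression coefficients, they recover the limiting distribution that a known PS would give. Their method calibrates an OR model to the particular regression of interest. It requires square-root sparsity of both the PS and the limit of the OR fit, and a labeled fraction bounded away from zero. Related work relaxes some of these conditions but has the same form: an estimator is chosen, and the effect of the PS error on that estimator is cancelled.

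We ask whether a correct PS model is as good as a known PS for all analyses at once. The obvious attempt fails. Suppose each label is kept with probability $\rho/\tilde\pi$, where $\tilde\pi$ estimates the true PS $\pi^*$ and $\rho$ is the PS we would like. The resulting PS is $\rho\pi^*/\tilde\pi$. Its relative error is of order $\sqrt{p/n}$ at best, which $n$ labels can detect even when $p=1$.

This article makes three contributions.

1. We construct a thinning whose output is, up to polynomially small total variation error, an i.i.d. sample with known PS. It keeps a fraction $1-o(1)$ of the labels whenever $p\log^2n=o(n)$ (Theorem 1). If the PS has a known lower bound, the output can instead be made MCAR.
2. We deduce the limiting distribution of Tian, Wu and Tan for a dense PS of nearly linear dimension, an arbitrary OR fit, and a labeled fraction that may vanish (Theorem 2).
3. We show that no weighting chosen without the outcomes is root-$n$ consistent when $p/n\to\infty$, even if the PS has one nonzero slope (Theorem 3).

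The result also applies to causal inference. After a vanishing fraction of units is dropped, an observational study becomes a Bernoulli trial whose assignment probability equals the fitted PS (Proposition 4).

Section 2 gives the setup, Section 3 the method and Section 4 the theory. Section 5 discusses earlier work. Section 6 treats covariate shift and treatment effects, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Setup and preliminaries

### 2.1 Data and target parameters

Let $(X_i,Y_i,R_i)$, $i=1,\dots,N$, be i.i.d., with $Y_i$ observed only if $R_i=1$. Put
$$\pi^*(x)=\mathbb P(R=1\mid X=x),\qquad \bar\pi=\mathbb P(R=1),\qquad n=N\bar\pi .$$
The distribution may change with $N$. We write $\mathbb E_1$ for expectation given $R=1$ and $|\cdot|$ for the Euclidean norm.

Our main theorem concerns the whole law of $(X,Y)$, and $Y$ may take values in any measurable space. The leading application is to a real $Y$, a vector $Z=Z(X)$ of fixed dimension, and an increasing inverse link $\psi$. The coefficient $\beta^*$ is defined by
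$$\mathbb E[\{Y-\psi(\beta^{*\top}Z)\}Z]=0,$$
whether or not $\psi(\beta^{*\top}Z)$ equals $\mathbb E(Y\mid Z)$.

### 2.2 General assumptions

Let $F=F(X)\in\mathbb R^p$ be a known feature vector, which may include an intercept.

**Assumption 1.** $Y$ and $R$ are independent given $X$, and $\pi^*=\operatorname{expit}(\gamma^{*\top}F)$ for some $\gamma^*\in\mathbb R^p$.

**Assumption 2.** There is a constant $B\ge1$ such that, for every unit vector $v$,

(i) $\mathbb E_1\exp\{(v^\top F)^2/B^2\}\le2$;

(ii) $\mathbb E_1\{(1-\pi^*)(v^\top F)^2\}\ge1/B$.

Part (ii) says that the Fisher information per label is nondegenerate. Both parts concern only the labeled units. No separate restriction is placed on the size or sparsity of $\gamma^*$, and $\pi^*$ need not be bounded below.

### 2.3 AIPW estimating equations

Suppose labels are revealed by an indicator $R'$ with a known PS $\rho$. For any function $\phi$, the augmented inverse probability weighted (AIPW) function of Robins, Rotnitzky and Zhao (1994),
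$$\tau(\beta)=\Big[\phi(X)+\frac{R'}{\rho(X)}\{Y-\phi(X)\}-\psi(\beta^\top Z)\Big]Z,\tag{1}$$
has mean zero at $\beta^*$. Our aim is to manufacture such indicators $R_i'\le R_i$, independently across units.

## 3 Method

### 3.1 Tuning parameters

The parameter $\epsilon$ controls the fraction of data set aside, and $e^{-\lambda}$ is the error tolerated in total variation.

**Assumption 3.** Let $0<\epsilon\le1/8$, $\lambda\ge\max(1,\log n)$ and $d=p+\lambda$. The step size $\eta$ and the sample size satisfy
$$\eta=\frac{c_0\epsilon^2}{d\lambda},\qquad \epsilon^3n\ge C_0\,d\lambda^2 .$$
Here $c_0$ is sufficiently small given $B$, and $C_0$ is sufficiently large given $(B,c_0)$.

For $\lambda=a\log n$ with fixed $a\ge1$, one can take $\epsilon\to0$ exactly when $p\log^2n=o(n)$.

### 3.2 Estimation procedures

Let $N_0=\lfloor\epsilon N\rfloor$. The first $N_0$ units form the pilot block, the next $N_0$ the burn-in block, and $\mathcal I=\{2N_0+1,\dots,N\}$ the analysis block.

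**(a) Pilot fit.** Let $\tilde\gamma$ be a logistic maximum likelihood estimator from the pilot block, or zero if none exists. Put $\tilde\pi=\operatorname{expit}(\tilde\gamma^\top F)$, and draw $\theta_{N_0}\sim\mathrm N(\tilde\gamma,\eta I)$.

**(b) Sequential pass.** For $i=N_0+1,\dots,N$, compute
$$T_i=\theta_{i-1}+\eta R_iF_i,\qquad \hat\pi_i=\operatorname{expit}\big(T_i^\top F_i-\eta|F_i|^2/2\big).\tag{2}$$
Then draw $R_i^\circ\sim\mathrm{Bernoulli}(\hat\pi_i)$ and set
$$\theta_i=T_i-\eta R_i^\circ F_i .\tag{3}$$

**(c) Thinning.** Using only the pilot block, choose a function $\rho$ with
$$0\le\rho\le e^{-\epsilon}\max(\tilde\pi,\pi^*).\tag{4}$$
The default is $\rho=e^{-\epsilon}\tilde\pi$. For each labeled $i\in\mathcal I$, keep the label with probability $\min\{1,\rho(X_i)/\hat\pi_i\}$. Let $R_i'$ indicate that unit $i$ has a label after this step.

The output is $\{(X_i,R_i',R_i'Y_i):i\in\mathcal I\}$. After the pilot fit, the cost is $O(Np)$ operations.

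Step (b) is the stochastic gradient update $\theta_i=\theta_{i-1}+\eta(R_i-R_i^\circ)F_i$, with a simulated label in place of the fitted probability. The score $\hat\pi_i$ depends on the unit's own indicator $R_i$. This dependence is what makes it an exact conditional probability.

## 4 Theoretical analysis

Below, $c$ and $C$ denote positive constants that depend only on $B$.

### 4.1 Properties of the estimators for nuisance parameters

The first result is an identity and holds for arbitrary features.

**Proposition 1.** Under Assumption 1, suppose that $\theta_{i-1}\sim\mathrm N(\gamma^*,\eta I)$ is independent of unit $i$. Then, conditionally on $(X_i,Y_i)$:

(i) $\mathbb P(R_i=1\mid T_i)=\hat\pi_i$;

(ii) $\theta_i$ and $R_i^\circ$ are independent, with $\theta_i\sim\mathrm N(\gamma^*,\eta I)$ and $R_i^\circ\sim\mathrm{Bernoulli}\{\pi^*(X_i)\}$.

So a single Gaussian vector centered at $\gamma^*$ gives one unit a known labeling probability, and is then restored for use on the next unit.

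We cannot draw such a vector, because $\gamma^*$ is unknown. The pilot draw is close to it in distribution only if $|\tilde\gamma-\gamma^*|^2\ll\eta$. Stable scores need $\eta p\lesssim1$, so this would require $p^2\ll n$. The next result removes that restriction.

**Proposition 2.** Under Assumptions 1–3, with probability at least $1-Ce^{-2\lambda}$ the pilot block satisfies
$$|\tilde\gamma-\gamma^*|^2\le\eta d .\tag{5}$$
Given any such pilot block, the law of $\theta_{2N_0}$ is within total variation distance $Ce^{-2\lambda}$ of $\mathrm N(\gamma^*,\eta I)$.

Proposition 2 does not follow from a spectral gap. With integer features, $\theta_i$ never leaves its coset of $\eta\mathbb Z^p$, so the chain is not even irreducible. We show instead that the density of $\theta_i$, relative to its stationary law, stays close to a polynomial of degree $O(d)$. On such polynomials the chain smooths like an Ornstein–Uhlenbeck process.

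### 4.2 Properties of the thinned sample and the proposed estimator

Let $\mathbb P_\rho$ be the following law of $(X,Y,R^\circ,R')$. The pair $(X,Y)$ has its population law. Given $(X,Y)$, the indicators $R^\circ$ and $R'$ are independent Bernoulli variables with means $\pi^*(X)$ and $\rho(X)$.

**Theorem 1.** Under Assumptions 1–3, the following hold conditionally on the pilot block, outside a set of pilot blocks of probability at most $e^{-\lambda}$.

(i) For every $\rho$ satisfying (4),
$$d_{\rm TV}\Big(\operatorname{Law}\{(X_i,Y_i,R_i^\circ,R_i')_{i\in\mathcal I}\},\ \mathbb P_\rho^{\otimes|\mathcal I|}\Big)\le e^{-\lambda}.$$

(ii) For the default $\rho$, the expected number of labels under $\mathbb P_\rho^{\otimes|\mathcal I|}$ is at least $(1-4\epsilon)n$.

(iii) The law of $(X_i,Y_i,R_i,T_i)_{i\in\mathcal I}$ is within total variation distance $e^{-\lambda}$ of one under which the data have their true distribution and, for every $i\in\mathcal I$,
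$$\mathbb P\big\{R_i=1\,\big|\,(X_j,Y_j)_{j\in\mathcal I},\ (T_j)_{j\ge i},\ (R_j)_{j>i}\big\}=\hat\pi_i .$$

Part (i) includes the unobserved outcomes. Any probability statement proved for i.i.d. data with known PS $\rho$ therefore holds for the thinned sample, with additional error at most $2e^{-\lambda}$. This covers coverage of confidence sets, levels of tests and high-probability risk bounds. The procedure being analyzed need not be smooth, low-dimensional or asymptotically linear.

Part (iii) needs no thinning. Read backwards, the analysis block is a sequentially randomized experiment with recorded assignment probabilities $\hat\pi_i$.

We now apply the theorem to regression. Let $\hat\phi$ be any function fitted on the pilot block. Let $\hat\beta$ solve $\sum_{i\in\mathcal I}\tau_i(\beta)=0$, where (1) is evaluated with $\phi=\hat\phi$ and the default $\rho$.

**Assumption 4.**

(i) $|Y|$, $|Z|$, $|\hat\phi|$ and $|\beta^*|$ are at most $B$, and $\operatorname{Var}(Y\mid X)\ge1/B$.

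(ii) $\psi$ is fixed and twice continuously differentiable, and $\Gamma=\mathbb E\{\psi'(\beta^{*\top}Z)ZZ^\top\}\succeq I/B$.

(iii) $\mathbb E(\bar\pi/\pi^*)^3\le B$.

**Theorem 2.** Suppose Assumptions 1–4 hold with $n\to\infty$ and $\epsilon\to0$. Let $\Sigma=\Gamma^{-1}\Lambda\Gamma^{-1}$, where, with $\hat\phi$ held fixed,
$$\Lambda=\mathbb E\Big(\Big[\{Y-\psi(\beta^{*\top}Z)\}^2+\frac{1-\pi^*}{\pi^*}(Y-\hat\phi)^2\Big]ZZ^\top\Big).\tag{6}$$

(i) $\sqrt N\,\Sigma^{-1/2}(\hat\beta-\beta^*)\to\mathrm N(0,I)$ in distribution.

(ii) Let $\hat\Gamma$ and $\hat\Lambda$ be the averages over $\mathcal I$ of $\psi'(\hat\beta^\top Z_i)Z_iZ_i^\top$ and $\tau_i(\hat\beta)\tau_i(\hat\beta)^\top$. Then $\Sigma^{-1}\hat\Gamma^{-1}\hat\Lambda\hat\Gamma^{-1}\to I$ in probability. Wald intervals therefore have asymptotically exact coverage and length of order $n^{-1/2}$.

The fit $\hat\phi$ need not converge. If it converges in $L_2$ to $\mathbb E(Y\mid X)$, at any rate, then (6) is asymptotically the efficient AIPW variance.

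### 4.3 Reduction to a constant PS

**Corollary 1.** Suppose Assumptions 1–3 hold and $\pi^*\ge\pi_0$ for a known number $\pi_0>0$. Take $\rho\equiv e^{-\epsilon}\pi_0$. Then the output is within total variation distance $2e^{-\lambda}$ of an i.i.d. sample from the population with labels MCAR at rate $e^{-\epsilon}\pi_0$.

This is immediate from Theorem 1(i). Since $R'\le R$, erasing labels cannot produce an MCAR rate above $\operatorname{ess\,inf}\pi^*$.

### 4.4 Necessity of the dimension condition

When $\pi^*/\bar\pi$ is bounded below, the weights $R_i'/\{|\mathcal I|\rho(X_i)\}$ estimate the mean of every bounded outcome at rate $n^{-1/2}$. Even this consequence of Theorem 1 is impossible once $p/n\to\infty$.

**Theorem 3.** Let $n\to\infty$, $\bar\pi\le1/2$ and $p/n\to\infty$, and put
$$t=\tfrac12\min\big\{1,\sqrt{\log(p/n)/n}\big\}.$$
Let $v_1,\dots,v_N$ be any weights computed from $(X_i,R_i)_{i\le N}$ and external randomization. For all large $n$, there is a distribution under which
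$$\mathbb P\Big(\Big|\sum_iv_iR_iY_i-\mathbb EY\Big|>\frac t{20}\Big)\ge\frac1{20}.$$
It satisfies Assumptions 1–2 with an absolute constant $B$. It also has $F\in\{-1,1\}^p$, $|Y|\le1$, $1/2\le\pi^*/\bar\pi\le3/2$, and exactly one nonzero slope in $\gamma^*$.

## 5 Comparison with previous methods

### 5.1 Unified framework

Tian, Wu and Tan (2024) write several MCAR estimators as AIPW estimators. Corollary 1 gives a connection at the level of the data: any MCAR method can be run unchanged under MAR. Given the number of retained labels, the comparison sample in Corollary 1 consists of independent labeled and unlabeled samples from one population, as those methods assume.

Rejection sampling with known selection probabilities is classical (Zadrozny, 2004). Thams et al. (2023) also apply existing tests to a reweighted resample, of size $o(\sqrt n)$. Theorem 1 allows an unknown PS and keeps almost all labels.

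Several ideas behind step (b) come from earlier work.

- Rosenbaum (1984) removes logistic PS coefficients by conditioning on $\sum_iR_iF_i$. With continuous features, this statistic typically determines all the indicators.
- Barber and Janson (2022) avoid that degeneracy by conditioning on a randomly perturbed estimator, which yields approximately exchangeable copies for testing.
- An auxiliary variable that absorbs changes in a conserved statistic appears in Creutz (1983).
- A balancing walk with an exact Gaussian stationary law is constructed by Liu, Sah and Sawhney (2022).
- The independence of successive outputs parallels the output theorem of Burke (1956).

To our knowledge, the reduction in Theorem 1 and the convergence result in Proposition 2 are new.

### 5.2 Variance and dimension comparison

Expanding the square shows that (6) is the variance in Theorem 1 of Tian, Wu and Tan, with $\hat\phi$ in place of their limiting OR fit. For a dense PS, their conditions require $p\log p=o(\sqrt N)$ and $n\asymp N$. Theorem 2 requires $p\log^2n=o(n)$ and covers $n/N\to0$, a case they leave open. A single thinning serves every choice of $Z$ and $Y$.

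For a dense logistic PS and arbitrary outcomes, Su et al. (2023) and Lin et al. (2024) obtain root-$n$ inference for means up to $p\approx n^{2/3}$. Chang and Kuchibhotla (2026) develop high-order debiasing for smooth functionals, with applications to precision matrices and linear projections. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) reach proportional dimension using outcome models and Gaussian or similarly structured designs. These results concern particular functionals, whereas Theorem 1 controls the joint law of the sample.

Sparse methods allow $p\gg n$ (Tan, 2020; Liu, Wang and Wang, 2023; Zhang, Chakrabortty and Bradic, 2023; Wang and Shah, 2024). All of them use the outcomes in their corrections. Theorem 3 shows that weights built without the outcomes cannot replace these corrections.

## 6 Extensions to covariate shift and treatment effects

Under covariate shift, the target $\beta^{0*}$ solves $\mathbb E[(1-R)\{Y-\psi(\beta^\top Z)\}Z]=0$. Under $\mathbb P_\rho$, the units with $R^\circ=0$ are a sample from exactly this target population, with known PS $\rho$.

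**Proposition 3.** Let $\hat\beta^0$ solve $\sum_{i\in\mathcal I}(1-R_i^\circ)\tau_i(\beta)=0$. Theorem 2 holds for $(\hat\beta^0,\beta^{0*})$ in place of $(\hat\beta,\beta^*)$, after inserting the factor $1-\pi^*$ in the expectations defining $\Gamma,\Lambda$ and the factor $1-R_i^\circ$ in the averages defining $\hat\Gamma,\hat\Lambda$.

Now let $R$ be a treatment indicator and $Y=\{Y(0),Y(1)\}$ the pair of potential outcomes. Keep a treated unit with probability $\min\{1,e^{-\epsilon}\tilde\pi(X_i)/\hat\pi_i\}$. Keep a control unit with probability $\min[1,e^{-\epsilon}\{1-\tilde\pi(X_i)\}/(1-\hat\pi_i)]$.

**Proposition 4.** Suppose Assumptions 1–3 hold, $\bar\pi\ge1/B$, and Assumption 2(i) also holds given $R=0$. Then the retained units, jointly with the pilot block, are within total variation distance $e^{-\lambda}$ of the following experiment. Draw a $\mathrm{Binomial}(|\mathcal I|,e^{-\epsilon})$ number of units from the population, and treat them independently with probability $\tilde\pi(X)$.

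In particular, a level-$\alpha$ Fisher randomization test that treats $\tilde\pi$ as the true assignment probability has level at most $\alpha+e^{-\lambda}$, for every test statistic.

## 7 Summary

A correct logistic PS model can be converted into a known PS at a vanishing cost in data. This is possible when $p=o(n/\log^2n)$ and impossible when $p/n\to\infty$. The intermediate range is not settled here.

The method is randomized and requires a correct PS model, so it is not doubly robust. Assumption 2(i) concerns all linear combinations of the features. It neither implies nor follows from coordinatewise boundedness, and it excludes strongly localized bases. Proposition 1 holds for such bases, and extending Proposition 2 to them remains open.

---

# Supplementary Material

Section I collects tools and Section II proves the lemmas. Section III proves Propositions 1 and 2, and Section IV proves the remaining results.

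Throughout, $\Delta=\tilde\gamma-\gamma^*$, $V=\sqrt\eta\,F$ and $n_0=N_0\bar\pi$. Assumption 3 gives
$$\eta d\lambda\le c_0,\qquad n_0\eta\ge c_0C_0\lambda/2,\qquad \max(C_0,d)\le n\le e^\lambda.\tag{S1}$$
We often use the identity $\mathbb E\{\pi^*h(X)\}=\bar\pi\,\mathbb E_1h(X)$.

## I Technical tools

Assumption 2(i) and Jensen's inequality give, for $q\ge1$ and $v\in\mathbb R^p$,
$$(\mathbb E_1|v^\top F|^q)^{1/q}\le C\sqrt q\,|v|,\qquad \mathbb E_1e^{|v^\top F|}\le2e^{C|v|^2},\qquad \mathbb E_1e^{|F|^2/(B^2p)}\le2.\tag{S2}$$
The first bound also holds for complex $v$.

Let $\varphi$ be the density of $G\sim\mathrm N(0,I_p)$. Write $\|\cdot\|_q$ for the norm of $L_q(\varphi)$, and $\|\cdot\|=\|\cdot\|_2$. The Hermite polynomials $H_k$, $k\in\mathbb N^p$, are orthogonal with $\|H_k\|^2=k!$. Define
$$\mathcal NH_k=(k_1+\dots+k_p)H_k,\qquad \|f\|_{(\alpha)}=\|e^{\alpha\mathcal N}f\| .$$
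Then $\langle f,\mathcal Nf\rangle=\|\nabla f\|^2$. Nelson's (1973) inequality states that $\|e^{-\alpha\mathcal N}f\|_q\le\|f\|$ for $q\le1+e^{2\alpha}$. In particular,
$$\|f\|_4\le\|f\|_{(1)}.\tag{S3}$$

Let $\mathcal P_D$ denote the real polynomials of degree at most $D$. The operator $A_v=v^\top\nabla$ lowers Hermite degree by one, and its adjoint $A_v^*=v^\top s-A_v$ raises it by one. The shift $S_vf(s)=f(s+v)$ equals $e^{A_v}f$ on polynomials. Its adjoint
$$S_v^*f(s)=f(s-v)e^{v^\top s-|v|^2/2}$$
is an isometry of $L_1(\varphi)$. Since $A_v$ has norm at most $|v|\sqrt D$ on $\mathcal P_D$, a change of variables gives
$$\|S_v^*f\|=e^{|v|^2/2}\|S_vf\|\le e^{|v|^2/2+|v|\sqrt D}\|f\|,\qquad f\in\mathcal P_D.\tag{S4}$$

We abbreviate $A_V$ to $A$. For a function $h_X\in L_2(\varphi)$ that depends on $X$, put $\|h_X\|_\sharp=(\mathbb E_1\|h_X\|^2)^{1/2}$.

**Lemma S1.** If $W$ is a product of $j\ge0$ factors, each equal to $A$ or $A^*$, then for $f\in\mathcal P_D$,
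$$\|WAf\|_\sharp^2\le\{C\eta(j+1)\}^{j+1}(p+D+j)^j\|\nabla f\|^2 .$$

**Proof.** Fix $V$ and rotate it onto the first axis. Then $W$ sends distinct normalized Hermite polynomials to orthogonal ones. If the degree in the first variable is $k$, the multiplier is at most $|V|^j\{(k+1)\cdots(k+j)\}^{1/2}$, with equality for $W=(A^*)^j$. Hence $\|Wg\|\le\|(A^*)^jg\|$ for every polynomial $g$.

Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^p$. The linear map $f\mapsto\check f$ defined by $H_k\mapsto\zeta^k$ is an isometry (Bargmann, 1961). It commutes with derivatives and turns $A^*$ into multiplication by $V^\top\zeta$. By Hölder's inequality and (S2),
$$\|WAf\|_\sharp^2\le\mathbb E_\zeta\mathbb E_1\big\{|V^\top\zeta|^{2j}|V^\top\nabla\check f(\zeta)|^2\big\}\le\{C\eta(j+1)\}^{j+1}\,\mathbb E_\zeta\big\{|\zeta|^{2j}|\nabla\check f(\zeta)|^2\big\}.$$
Homogeneous polynomials in $\zeta$ of different degrees are orthogonal under any radial weight. For one of degree $k$, the weight $|\zeta|^{2j}$ multiplies the squared norm by $(p+k)\cdots(p+k+j-1)$. This proves the bound. ∎

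## II Technical lemmas

### II.1 The pilot estimator

**Lemma S2.** With probability at least $1-Ce^{-2\lambda}$, $|\Delta|^2\le Cd/n_0\le\eta d$.

**Proof.** Sums run over the pilot block. For a unit vector $v$ and $q\ge2$, we have $\mathbb E|(R-\pi^*)v^\top F|^q\le\bar\pi\,\mathbb E_1|v^\top F|^q$. Bernstein's inequality and a $1/2$-net give
$$\Big|\sum_i(R_i-\pi_i^*)F_i\Big|\le C\sqrt{n_0d}$$
with probability at least $1-2e^{-2d}$.

For unit $v$, put $h(v)=\sum_i\pi_i^*(1-\pi_i^*)\min\{(v^\top F_i)^2,1\}$. Assumption 2 and the Cauchy–Schwarz inequality give $\mathbb Eh(v)\ge cn_0$. By Chernoff's inequality, $h(v)\ge cn_0/2$ except with probability $e^{-cn_0/8}$.

The Lipschitz constant of $h$ is at most $2\sum_i\pi_i^*|F_i|$. By Markov's inequality, this is at most $Cn_0e^{3\lambda}$ except with probability $e^{-2\lambda}$. A net of mesh $c'e^{-3\lambda}$ has log-cardinality at most $Cp\lambda\le cn_0/16$. Therefore $\inf_vh(v)\ge cn_0/4$ except with probability $Ce^{-2\lambda}$.

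The function $\Psi(a)=\log(1+e^a)$ satisfies $\Psi''(a+y)\ge e^{-|y|}\Psi''(a)$. Hence
$$\Psi(a+y)-\Psi(a)-\Psi'(a)y\ge\Psi''(a)\min(y^2,1)/3 .$$
For $r\le1$, moving from $\gamma^*$ to $\gamma^*+rv$ thus increases the negative log-likelihood by at least $cn_0r^2/12-Cr\sqrt{n_0d}$. By convexity, a minimizer exists and every minimizer satisfies $|\Delta|^2\le Cd/n_0$. The last inequality in the lemma follows from (S1). ∎

### II.2 The transition operator

The standardized state $s=(\theta-\gamma^*)/\sqrt\eta$ moves to $s+(R-R^\circ)V$. Given $X$, put
$$y=\gamma^{*\top}F+|V|^2/2+s^\top V,\qquad m(s)=\operatorname{expit}(-y).$$
The move $s\to s+V$ has probability $\pi^*m(s)$. The reverse move has probability $(1-\pi^*)\operatorname{expit}(y)$. These probabilities satisfy detailed balance with respect to $\varphi$. Densities relative to $\varphi$ therefore evolve by the $L_1(\varphi)$ contraction
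$$K=I-\bar\pi\mathcal L,\qquad \mathcal Lf=\mathbb E_1\big[(S_V^*-I)\{m\,(S_V-I)f\}\big].$$

Fix $J=\lceil\lambda\rceil$ and $D=\lceil10d\rceil$. Let $\tilde m=\sum_{l<J}m_l(s^\top V)^l$ be the Taylor polynomial of $m$ in the variable $s^\top V$. Since $|\operatorname{expit}z|\le1$ for $|\operatorname{Im}z|\le1$, Cauchy's estimate gives
$$|m_l|\le1,\qquad|m(s)-\tilde m(s)|\le|s^\top V|^J .$$
Define $\tilde{\mathcal L}$ like $\mathcal L$, with $\tilde m$ in place of $m$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_D$, and put $\tilde K=I-\bar\pi\Pi\tilde{\mathcal L}$ on $\mathcal P_D$. The operator $\tilde K$ fixes constants and preserves means.

**Lemma S3.** For every polynomial $g$,
$$\|(\mathcal L-\tilde{\mathcal L})g\|_1\le Ce^{-3\lambda}\|g\|_1+Ce^{-8d}\|g\| .$$

**Proof.** Since $S_V^*$ is an $L_1$ isometry, a change of variables bounds the left side by $2\mathbb E\{|g(G)|b(G)\}$, where
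$$b(s)=\mathbb E_1\Big\{|s^\top V|^J+\big|s^\top V-|V|^2\big|^Je^{s^\top V}\Big\}.$$
By (S1), (S2) and the Cauchy–Schwarz inequality,
$$b(s)\le C\big(C\sqrt{\eta J}\,|s|+C\eta pJ\big)^Je^{C\eta|s|^2}\le C\big\{C\sqrt{c_0}\,(1+|s|/\sqrt d)\big\}^Je^{C\eta|s|^2}.$$
For small $c_0$, this is at most $Ce^{-3\lambda}$ when $|s|\le12\sqrt d$. Because $J\le2d$, it is also at most $Ce^{|s|^2/16}$ for every $s$. Therefore
$$\mathbb E\big[b(G)^2\mathbf 1\{|G|>12\sqrt d\}\big]\le Ce^{-18d}\,\mathbb Ee^{|G|^2/4}=Ce^{-18d}2^{p/2}\le Ce^{-16d}.$$
Split the expectation at $|G|=12\sqrt d$ and apply the Cauchy–Schwarz inequality to the outer part. ∎

**Lemma S4.** Let $\kappa=\bar\pi\eta/(4B)$. For $g\in\mathcal P_D$:

(i) $\|\tilde Kg\|_{(\alpha+\kappa)}\le\|g\|_{(\alpha)}$ for $0\le\alpha\le2$;

(ii) $\|(I-\Pi)\tilde{\mathcal L}g\|\le Ce^{-3D/4}\|g\|_{(1)}$.

**Proof.** For $0\le\omega\le3$, define
$$U_\omega=e^{-\omega}(S_{e^\omega V}-I),\qquad U_\omega'=e^{\omega}\sum_{l<J}m_l(e^\omega A^*+e^{-\omega}A)^l(S_{e^{-\omega}V}-I).$$
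Conjugation by $e^{\omega\mathcal N}$ multiplies $A$ by $e^{-\omega}$ and $A^*$ by $e^\omega$. Also $s^\top V=A+A^*$. Hence, for polynomials $f,h$,
$$\langle e^{\omega\mathcal N}f,\ \tilde{\mathcal L}e^{-\omega\mathcal N}h\rangle=\mathbb E_1\langle U_\omega f,\ U_\omega'h\rangle.\tag{S5}$$

We first show that, for $h\in\mathcal P_D$,
$$\|U_\omega h-Ah\|_\sharp+\|U_\omega'h-m_0Ah\|_\sharp\le C\sqrt{c_0\eta}\,\|\nabla h\|.\tag{S6}$$
Expand the shifts in powers $A^{k+1}/(k+1)!$, $0\le k<D$. Apart from the leading term, $U_\omega'h$ is a sum over pairs $(l,k)$ with $1\le j=l+k\le2D$. The $(l,k)$ term is a combination of expressions $WAh$, with $W$ of length $j$ and total absolute coefficient at most $C^j/(k+1)!$. Moreover,
$$(j+1)^{j+1}\le(2e)^{j+1}\,l!\,(k+1)!\le(2e)^{j+1}J^j(k+1)!\,.$$
By Lemma S1, this term has $\sharp$-norm at most $\sqrt\eta\,(C\eta DJ)^{j/2}\|\nabla h\|$. There are at most $j+1$ pairs for each $j$, and $\eta DJ\le22c_0$. Summing proves the bound for $U'_\omega$. The bound for $U_\omega$ is the same calculation with $l=0$.

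(i) Let $M=e^{\omega\mathcal N}\Pi\tilde{\mathcal L}e^{-\omega\mathcal N}$ on $\mathcal P_D$. Since $m_0\ge1-\pi^*-|V|^2/8$, Assumption 2 gives
$$\mathbb E_1(m_0\|Ah\|^2)\ge\eta(B^{-1}-C\eta p)\|\nabla h\|^2 .$$
Also $\|Ah\|_\sharp\le C\sqrt\eta\|\nabla h\|$, and $\|\nabla f\|\le\sqrt D\|f\|$ on $\mathcal P_D$. For small $c_0$, (S5) and (S6) therefore yield
$$\langle h,Mh\rangle\ge\frac\eta{2B}\|\nabla h\|^2,\qquad\|Mh\|\le C\eta\sqrt D\,\|\nabla h\| .$$
Since $\eta D\le11c_0$, it follows that
$$\|(I-\bar\pi M)h\|^2\le\|h\|^2-2\kappa\langle h,\mathcal Nh\rangle\le\|e^{-\kappa\mathcal N}h\|^2 .$$
Now take $\omega=\alpha+\kappa$ and $h=e^{\omega\mathcal N}g$.

(ii) Put $h=e^{\mathcal N}g$. Then $U_1'h\in\mathcal P_{2D}$, and $\|U_1'h\|_\sharp\le C\|h\|$ by (S6). By (S4), the norm of $U_1^*$ on $\mathcal P_{2D}$ is at most $2\exp(C|V|^2+D/4)$. The Cauchy–Schwarz inequality and (S2) give
$$\mathbb E_1\|U_1^*U_1'h\|\le Ce^{D/4}\|h\| .$$
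The same argument with $\omega=0$ shows that $\tilde{\mathcal L}g\in L_2(\varphi)$. By (S5), $\|\tilde{\mathcal L}g\|_{(1)}\le Ce^{D/4}\|g\|_{(1)}$. Finally, $\|(I-\Pi)f\|\le e^{-D}\|f\|_{(1)}$ for every $f$. ∎

## III Proofs of Propositions 1 and 2

### III.1 Proof of Proposition 1

Condition on $(X_i,Y_i)$ and drop the index. The joint density of $(T,R)$ at $(t,r)$ is proportional to
$$\exp\Big\{-\frac{|t-\eta rF-\gamma^*|^2}{2\eta}+r\gamma^{*\top}F\Big\}=\exp\Big\{-\frac{|t-\gamma^*|^2}{2\eta}\Big\}\exp\Big\{r\Big(t^\top F-\frac{\eta|F|^2}2\Big)\Big\}.$$
This proves (i). It follows that $(T,R^\circ)$ has the same law as $(T,R)$. Applying the map $(t,r)\mapsto(t-\eta rF,r)$ shows that $(\theta_i,R^\circ)$ has the same law as $(\theta_{i-1},R)$. This proves (ii). ∎

### III.2 Proof of Proposition 2

The first claim is Lemma S2. Fix a pilot block satisfying (5). Relative to $\varphi$, the standardized initial state has density
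$$f_0(s)=\exp(u^\top s-|u|^2/2),\qquad u=\Delta/\sqrt\eta,\qquad |u|^2\le d .$$
The Hermite generating function gives $\|f_0\|_{(1)}=\exp(e^2|u|^2/2)\le e^{4d}$.

After $t$ steps the density is $f_t=K^tf_0$. Put $g_t=\tilde K^t\Pi f_0$ and $M_t=\|g_t\|_{(1)}$. By Lemma S4(i), $M_t$ is nonincreasing and at most $e^{4d}$.

*Step 1: $g_t$ approximates $f_t$.* Let $\delta_t=\|f_t-g_t\|_1$. Then $\delta_0\le e^{-D+4d}\le e^{-6d}$ and $\|g_t\|_1\le1+\delta_t$. Since $K$ is an $L_1$ contraction, Lemmas S3 and S4(ii) give
$$\delta_{t+1}\le\delta_t+\bar\pi\|(\mathcal L-\Pi\tilde{\mathcal L})g_t\|_1\le\delta_t+C\bar\pi e^{-3\lambda}(1+\delta_t).$$
Because $N\bar\pi\le e^\lambda$, for all $t\le N$ we obtain
$$\delta_t\le Ce^{-2\lambda},\qquad\|g_t\|_1\le2.\tag{S7}$$

*Step 2: $M_t$ falls to a constant.* Let $L=\lceil1/\kappa\rceil$ and $g=g_{t+L}$, with $t+L\le N$. Iterating Lemma S4(i) gives $\|g\|_{(2)}\le M_t$. By Hölder's inequality, (S3) and (S7),
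$$\|g\|\le\|g\|_1^{1/3}\|g\|_4^{2/3}\le2^{1/3}M_{t+L}^{2/3}.$$
By the Cauchy–Schwarz inequality, $M_{t+L}^2\le\|g\|\,\|g\|_{(2)}$. Combining these bounds,
$$M_{t+L}/2\le(M_t/2)^{3/4}.$$
Thus $\log(M_{kL}/2)\le4d(3/4)^k$. Since $\log d\le\lambda$, we have $M_t\le3$ after at most $C\lambda L$ steps.

*Step 3: convergence.* The function $g_t-1$ has mean zero, so its Hermite expansion starts at degree one. Lemma S4(i) with $\alpha=0$ gives $\|g_{t+1}-1\|\le e^{-\kappa}\|g_t-1\|$. After $\lceil2\lambda\rceil L$ further steps, $\|g_t-1\|\le3e^{-2\lambda}$.

Steps 2 and 3 take at most $C\lambda/\kappa$ steps in total. By (S1), this is at most $N_0$ when $C_0$ is large. With (S7), we conclude that $\|f_{N_0}-1\|_1\le Ce^{-2\lambda}$. ∎

## IV Proofs of the remaining results

### IV.1 Proof of Theorem 1

Fix a pilot block satisfying (5). The vector $\theta_{2N_0}$ is independent of the analysis block. By Proposition 2, we may replace it by an independent $\mathrm N(\gamma^*,\eta I)$ vector at a cost of $Ce^{-2\lambda}$ in total variation. We work under this replacement. By (S1), a total error of $Ce^{-2\lambda}$ is at most $e^{-\lambda}$.

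*Part (iii).* Condition on $(X_j,Y_j)_{j\in\mathcal I}$. The indicators $R_j$ are then independent with means $\pi^*(X_j)$. By Proposition 1 and induction, $\theta_{i-1}\sim\mathrm N(\gamma^*,\eta I)$, independently of $(R_j)_{j\ge i}$.

The variables $(T_j,R_j)_{j>i}$ are functions of $T_i$, the later indicators, and fresh auxiliary randomness. The last two are independent of $(T_i,R_i)$. So the required conditional probability equals $\mathbb P(R_i=1\mid T_i)=\hat\pi_i$.

*Part (i).* Consider one step, started from $\theta_{i-1}=\gamma^*+\sqrt\eta\,G$, and write $O_i=(X_i,Y_i,R_i^\circ,R_i')$. The variables $(X_i,Y_i,T_i,R_i^\circ)$ determine $\theta_i$. Given them, $R_i'$ is Bernoulli with mean $\min\{\hat\pi_i,\rho(X_i)\}$.

By Proposition 1(ii), the law of $(O_i,\theta_i)$ is therefore within total variation distance
$$\delta=\mathbb E\{\rho(X_i)-\hat\pi_i\}_+$$
of the product $\mathbb P_\rho\otimes\mathrm N(\gamma^*,\eta I)$. Each step is a Markov kernel from $\theta_{i-1}$ to $(O_i,\theta_i)$, and kernels do not increase total variation. By induction, the whole output is within $|\mathcal I|\delta$ of $\mathbb P_\rho^{\otimes|\mathcal I|}$.

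It remains to bound $\delta$. Since $\log\operatorname{expit}$ is 1-Lipschitz,
$$\rho\le\pi^*e^{|\Delta^\top F|-\epsilon},\qquad\hat\pi_i\ge\pi^*e^{-|G^\top V|-|V|^2/2}.$$
Hence $\delta\le\bar\pi\,\mathbb E_1(e^{|\Delta^\top F|}\mathbf 1_E)$, where $G$ is independent of $X$ and
$$E=\big\{|\Delta^\top F|+|G^\top V|+|V|^2/2>\epsilon\big\}.$$
We have $|\Delta|\le\sqrt{\eta d}=\epsilon\sqrt{c_0/\lambda}$, and $|G|\le12\sqrt d$ except with probability $e^{-6\lambda}$. For small $c_0$, Assumption 2(i) and the last bound in (S2) show that $E$ has probability at most $Ce^{-6\lambda}$ under the labeled law. The Cauchy–Schwarz inequality gives $\delta\le C\bar\pi e^{-3\lambda}$. Thus $|\mathcal I|\delta\le Ce^{-2\lambda}$.

*Part (ii).* By Jensen's inequality,
$$\mathbb E\rho/\bar\pi=e^{-\epsilon}\,\mathbb E_1(\tilde\pi/\pi^*)\ge\exp(-\epsilon-\mathbb E_1|\Delta^\top F|)\ge1-2\epsilon .$$
Also $|\mathcal I|\ge(1-2\epsilon)N$. ∎

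### IV.2 Proofs of Theorem 2 and Proposition 3

Constants here may also depend on $\psi$ and the dimension of $Z$. By Theorem 1, it suffices to work under $\mathbb P_\rho^{\otimes|\mathcal I|}$, uniformly over pilot blocks satisfying (5). The variables
$$\tau_i(\beta^*)=\big[Y_i-\psi(\beta^{*\top}Z_i)+\{R_i'/\rho(X_i)-1\}\{Y_i-\hat\phi(X_i)\}\big]Z_i$$
are then i.i.d. with mean zero. Their covariance is (6) with $\rho$ in place of $\pi^*$.

Put $w=\bar\pi/\pi^*$, so that $\mathbb E_1w^4=\mathbb Ew^3\le B$. Since $|\log(\pi^*/\rho)|\le\epsilon+|\Delta^\top F|$, Hölder's inequality and (S2) give
$$\bar\pi\,\mathbb E|\rho^{-1}-\pi^{*-1}|=\mathbb E_1(w^2|\pi^*/\rho-1|)\le C\epsilon,\qquad \bar\pi^2\,\mathbb E\rho^{-2}=\mathbb E_1\{w^3(\pi^*/\rho)^2\}\le C .$$
For a unit vector $v$, Assumption 4 and $\mathbb Ew^{-1}=1$ give
$$C\ge\bar\pi\,v^\top\Lambda v\ge B^{-1}\mathbb E\{w(v^\top Z)^2\}\ge B^{-1}(\mathbb E|v^\top Z|)^2\ge c .$$
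So the covariance differs from $\Lambda$ by a relative error $O(\epsilon)$, and $\mathbb E|\tau_i(\beta^*)|^3\le C\bar\pi^{-2}$. The Lyapunov ratio is $O(n^{-1/2})$, which gives the central limit theorem for the average of $\tau_i(\beta^*)$.

The averaged estimating function is the gradient of a concave function. Its derivative is $-\Gamma+o_p(1)$, uniformly on shrinking neighborhoods of $\beta^*$. Hence a root exists with probability tending to one, and
$$\hat\beta-\beta^*=\Gamma^{-1}|\mathcal I|^{-1}\sum_{i\in\mathcal I}\tau_i(\beta^*)+o_p(n^{-1/2}).$$
Since $|\mathcal I|/N\to1$, part (i) follows.

By the von Bahr–Esseen inequality, the average of $\bar\pi\,\tau_i(\beta^*)\tau_i(\beta^*)^\top$ has central moment of order $3/2$ at most $Cn^{-1/2}$. Replacing $\beta^*$ by $\hat\beta$ changes the $\tau_i$ by $O_p(n^{-1/2})$, uniformly in $i$. This proves (ii).

For Proposition 3, multiply each summand by $1-R_i^\circ$. Given $(X_i,Y_i)$, this factor is independent of $R_i'$ and has mean $1-\pi^*$. The upper bounds are unchanged. The lower bound follows from
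$$\mathbb E\{(1-\pi^*)w(v^\top Z)^2\}\ge\big[\mathbb E\{(1-\pi^*)|v^\top Z|\}\big]^2\ge c .\qquad∎$$

### IV.3 Proof of Proposition 4

Repeat the proof of Theorem 1(i), replacing $R_i'$ by a status with three values: kept and treated, kept and control, or dropped. The intended conditional probabilities are $e^{-\epsilon}\tilde\pi$, $e^{-\epsilon}(1-\tilde\pi)$ and $1-e^{-\epsilon}$.

The one-step error gains the term $\mathbb E\{e^{-\epsilon}(1-\tilde\pi)-(1-\hat\pi_i)\}_+$. The same calculation under the law given $R=0$ bounds it by $Ce^{-3\lambda}$. Since $N\le Bn$, the total error is still $Ce^{-2\lambda}$. The intended probability of being dropped is constant, so the retained units have the stated law. ∎

### IV.4 Proof of Theorem 3

Let $X\in\{-1,1\}^{p-1}$, $F=(1,X^\top)^\top$ and $R\sim\mathrm{Bernoulli}(\bar\pi)$. Under $P_0$, let $X$ be uniform and independent of $R$. Under $P_j$, $1\le j<p$, let $X$ be uniform given $R=0$, and give it density $1+tx_j$ relative to the uniform law when $R=1$. Then the log odds are affine in $x_j$, and the stated conditions hold because $t\le1/2$.

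Let $v\in\mathbb R^{n_1}$ be the vector of weights of the $n_1$ labeled units. Let $X_{\cdot j}\in\mathbb R^{n_1}$ collect their $j$th covariates. Suppose the conclusion fails, and consider three outcomes under $P_j$.

- For $Y=1$, we obtain $P_j(\sum_iv_i<0.95)<1/20$.
- For $Y=X_j$, whose mean is $\bar\pi t\le t/2$, we obtain $P_j(v^\top X_{\cdot j}>0.55t)<1/20$.
- For an independent random sign $Y$, the Paley–Zygmund inequality gives $|\sum_iv_iY_i|\ge|v|/\sqrt2$ with conditional probability at least $1/12$. Hence $P_j(|v|>t/14)<12/20$.

The weights do not depend on the outcome, so the three bounds can be combined. With $\mathcal V=\{v:\sum_iv_i\ge0.95,\ |v|\le t/14\}$,
$$P_j(v\in\mathcal V,\ v^\top X_{\cdot j}\le0.55t)>0.3\quad\text{for every }j.\tag{S8}$$

Condition on the indicators, whose law does not depend on $j$. We may assume $n_1\le2n$, which holds with probability $1-o(1)$. The likelihood ratio of $P_j$ to $P_0$ is $\ell(X_{\cdot j})$, where $\ell(x)=\prod_i(1+tx_i)$. It satisfies
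$$E_0\ell^2\le e^{2nt^2}\le\sqrt{p/n}.$$
The average over $j$ of the conditional probabilities in (S8) is at most
$$E_0\sup_{v\in\mathcal V}\frac1{p-1}\sum_j\ell(X_{\cdot j})\,\mathbf 1\{v^\top X_{\cdot j}\le0.55t\}.\tag{S9}$$

For fixed $v\in\mathcal V$, the variable $v^\top X_{\cdot j}$ has mean at least $0.95t$ and variance at most $t^2/196$ under $P_j$. By Chebyshev's inequality, each summand in (S9) has expectation below $0.04$.

Under $P_0$ the columns are i.i.d., and halfspaces in $\mathbb R^{n_1}$ have VC dimension $n_1+1$. The maximal inequality with envelope $\ell$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) bounds the expected uniform deviation from the mean by $C\{(n_1+1)E_0\ell^2/(p-1)\}^{1/2}$. Thus (S9) is at most $0.04+C(n/p)^{1/4}$, which contradicts (S8) for large $n$. ∎
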